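# Global Re-Ranking for Groupwise Item Fairness in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Global re-ranking makes a recommender fair by optimizing over all users at once, and its cost is a common reason for replacing it with a learned debiaser. We show that polylogarithmically many passes over the users suffice. This holds for any number of groups, any bounded loss, and any menu of lists over which one user's choice can be optimized. The output gives each user one list and has nearly optimal loss. In root mean square, it misses the fairness constraints by polylogarithmically many users per item and group, while indivisibility alone can force a constant. The underlying algorithm applies to any problem with $n$ blocks and $d$ linear coupling constraints. In particular, it minimizes an average of $n$ Lipschitz convex functions in dimension $d$ with $\tilde O(n+\sqrt d/\varepsilon)$ subgradient queries. We prove that the accuracy $\sqrt d/n$ is optimal, up to logarithms, for methods that make polylogarithmically many passes.

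## Introduction

Recommender systems decide who sees which jobs, loans and products. Groupwise item fairness asks that each item be shown at similar rates to different groups of users. This requirement couples the recommendations of all users.

Consider two ways to meet it on a platform with $n$ users and $m$ items. The first solves one large program over all users and rounds the solution. Its error is that of rounding, a few users per item. The second fits a model by stochastic gradient steps and serves each user separately. It takes about one pass over the data, but it leaves sampling noise of about $\sqrt{n/m}$ users per item.

Zhang et al. propose a model-based debiaser in order to keep the advantages of the first approach without paying for it at inference time. Their training procedure still solves a global program to produce its pseudo-labels. This raises a basic question: how expensive does global re-ranking have to be?

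We show that the accuracy of the first approach is available at the cost of the second, up to logarithmic factors. The method only asks individual users for their best list at given item prices. It therefore applies well beyond recommendation, and it improves the known complexity of nonsmooth finite-sum optimization by a polynomial factor.

The algorithm treats the price vector as a moving particle. The current constraint violation accelerates the particle, and randomly chosen users deflect it. We prove that its speed stays below about $\sqrt d$, where $d$ is the number of constraints, even though it is deflected about $n$ times. The deflections must then nearly cancel the violation, so they tell us how to change each user's recommendation.

## Fairness Methods and Related Works

Global post-processors solve an integer or linear program over the data (Li et al. 2021; Xian and Zhao 2024). Faster methods take stochastic steps on the dual and converge at the sampling rate (Chzhen, Hebiri, and Taturyan 2024). With two groups, single items and linear losses, the program is a minimum-cost flow, which is solvable in almost-linear time (Chen et al. 2022). With three groups it contains the fixed-support Wasserstein barycenter program, which is not a flow problem (Lin et al. 2020).

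The accuracy $\sqrt d$ is classical. By the Shapley–Folkman–Starr theorem, a sum of sets of unit diameter in $\mathbb R^d$ is within $O(\sqrt d)$ of its convex hull (Starr 1969). Constructive versions use, for example, Frank–Wolfe steps (Dubois-Taine and d'Aspremont 2024). To our knowledge, no earlier method reaches this accuracy with a nearly linear number of oracle calls.

Table 1 compares general methods in the language of finite sums. Woodworth and Srebro (2016) show that the better of its first and third rows is optimal when the dimension is very large. For least squares, leverage score sampling replaces $\sqrt n$ by $\sqrt d$ in accelerated rates (Agarwal et al. 2020). If summand $i$ involves only $d_i$ variables, then $\tilde O(\sum_i d_i)$ queries suffice, with polynomial additional work (Dong et al. 2022).

| Method | Oracle | Queries | Passes at $\varepsilon=\sqrt d/n$ |
|---|---|---|---|
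| Stochastic subgradient descent | subgradient | $1/\varepsilon^2$ | $n/d$ |
| Cutting planes (Vaidya 1996) | subgradient | $nd$ | $d$ |
| Accelerated variance reduction (Woodworth and Srebro 2016) | proximal | $n+\sqrt n/\varepsilon$ | $\sqrt{n/d}$ |
| **Theorem 3** | subgradient | $n+\sqrt d/\varepsilon$ | $1$ |

Table 1: Minimizing an average of $n$ convex 1-Lipschitz functions on the unit ball of $\mathbb R^d$, for $d\le n$. Logarithms are omitted. At $d=n^{1/3}$, each earlier bound is at least $n^{1/3}$ passes.

Our deflections come from the bouncy particle sampler (Peters and de With 2012; Bouchard-Côté, Vollmer, and Doucet 2018), softened in the spirit of Monmarché, Rousset, and Zitt (2023). Such samplers are known to remain exact when they inspect one summand at a time (Bierkens, Fearnhead, and Roberts 2019). Our comparison with a time-reversed process is the device behind fluctuation theorems in statistical physics (Crooks 1999; Seifert 2005). The new steps are to read the deflections as a primal solution, to cap their size and frequency, and to obtain a complexity bound without any mixing estimate.

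## Method

### Preliminaries

User $i\in[n]$ belongs to a group $s(i)\in S$, and group $s$ has $n_s\ge1$ users. The user has candidate items $I_i\subseteq[m]$. Every item is a candidate for someone, and $N=\sum_i|I_i|$ denotes the input size.

Each user has a compact menu $\mathcal Y_i$ of options, such as top-$k$ lists, rankings or probability vectors. An option $y$ has a loss $\Phi_i(y)\in[0,1]$ and an exposure vector $a(y)$ in the probability simplex $\Delta^m$, supported on $I_i$. Both are continuous in $y$. A *best response* takes $\alpha\ge0$ and $p\in\mathbb R^{I_i}$ and returns a minimizer of $\alpha\Phi_i(y)-\langle p,a(y)\rangle$. For top-$k$ lists with additive losses, this is a sort.

Norms are Euclidean unless marked, and all oracles are fixed Borel maps. We count real arithmetic operations and draws of standard random variables at unit cost. The notation $\tilde O$ hides factors polylogarithmic in the size, accuracy and confidence parameters.

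### Groupwise Item Fairness

A randomized assignment gives each user a distribution over her menu. Its group exposures are $\mu_s=\frac1{n_s}\sum_{i:s(i)=s}\mathbb E\,a(y_i)$. Given tolerances $C_j\ge0$, let

$$\mathcal K=\{\nu\in\mathbb R^{S\times m}:\ |\nu_s^j-\nu_{s'}^j|\le C_j\ \text{ for all } s,s',j\}.$$

The global re-ranking program, which we assume is feasible, is

$$\mathrm{OPT}=\min\ \frac1n\sum_i\mathbb E\,\Phi_i(y_i)\qquad\text{s.t. }\ \mu\in\mathcal K. \tag{1}$$

The pseudo-label program of Zhang et al., with a bounded loss, is the case $\mathcal Y_i=\Delta^m$. We measure unfairness by the root mean square number of misplaced users per item and group:

$$\mathrm{Viol}=\min_{\nu\in\mathcal K}\Big(\frac1{m|S|}\sum_{s,j}n_s^2(\mu_s^j-\nu_s^j)^2\Big)^{1/2}.$$

### Complexity analysis

Our main result for recommendation is the following. All proofs are in the Appendix.

**Theorem 1** *For every integer $T\ge1$ and $\delta\in(0,1)$, there is an algorithm that uses $\tilde O(T)$ best responses per user and $\tilde O(T|S|N)$ further operations. With probability at least $1-\delta$, it returns a randomized assignment with*

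$$\frac1n\sum_i\mathbb E\,\Phi_i(y_i)\le \mathrm{OPT}+\tilde O\Big(\frac{\sqrt{m|S|}}{nT}\Big),\qquad \mathrm{Viol}\le\tilde O(1/T).$$

*For $T=1$, the same bounds hold for an assignment that gives each user a single option.*

The theorem needs no smoothness, strict feasibility or bound on Lagrange multipliers. It follows from a statement about sums of arbitrary sets.

**Theorem 2** *Let $Z_1,\dots,Z_n\subset\mathbb R^d$ be nonempty compact sets of diameter at most $1$, with oracles $o_i(\lambda)\in\arg\max_{z\in Z_i}\langle\lambda,z\rangle$. Let $b\in\mathbb R^d$, let $T\ge1$ be an integer, let $\delta\in(0,1)$, and put $\ell=\lceil100\log(2nTd/\delta)\rceil$. There is an algorithm that calls each oracle $O(T\ell^4)$ times and, with probability at least $1-\delta$, returns one of the following.*

- *A decomposition: points $z_i$, each an explicit convex combination of outputs of $o_i$, with*
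$$\Big\|\sum_i z_i-b\Big\|\le\frac{15(\sqrt{d\ell}+\ell^2)}{T}.$$
- *A separator: a vector $\lambda$ with $\sum_i\max_{z\in Z_i}\langle\lambda,z\rangle<\langle\lambda,b\rangle$. This proves that $b\notin\sum_i\operatorname{conv}Z_i$.*

*If $Z_i$ is supported on $d_i\ge1$ known coordinates and its oracle reads only those, the remaining work is $O(\ell^4(d+T\sum_i d_i))$.*

For the next two results, $f_1,\dots,f_n$ are convex and 1-Lipschitz on the unit ball $B\subset\mathbb R^d$, and $F=\frac1n\sum_i f_i$. A query $(i,x)$ with $x\in B$ returns $f_i(x)$ and a subgradient of norm at most $1$.

**Theorem 3** *For $\varepsilon,\delta\in(0,1)$, a point $\hat x\in B$ with $F(\hat x)\le\min_BF+\varepsilon$ can be found with probability at least $1-\delta$ using $\tilde O(n+\sqrt d/\varepsilon)$ queries and $O(d)$ operations per query.*

Even for $n=1$, this improves on the $1/\varepsilon^2$ steps of subgradient descent when $\varepsilon\ll1/\sqrt d$, at the same cost per step.

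**Theorem 4** *There are constants $c,C>0$ such that the following holds for integers $T\ge1$ and $n\ge2$ with $CT^3\log n\le d\le n$. For every randomized algorithm making at most $nT$ queries, there is an instance on which its output $\hat x\in B$ satisfies, with probability at least $1/2$,*

$$F(\hat x)-\min_BF\ \ge\ \frac{c\sqrt d}{nT^2\log^{3/2}n}.$$

Together, Theorems 3 and 4 show that the best accuracy attainable in polylogarithmically many passes is $\tilde\Theta(\sqrt d/n)$, for all $d$ between $\operatorname{polylog}n$ and $n$.

### Algorithm: Bouncing prices

We describe the algorithm of Theorem 2 for $T=1$. Let $V=5(\sqrt{d\ell}+\ell^2)$.

**Algorithm 1: Bouncing Prices**

Set $z_i\leftarrow o_i(0)$ for all $i$. Run the following round $4\ell^3$ times, and then return $z_1,\dots,z_n$.

1. Set $R\leftarrow b-\sum_i z_i$. If $\|R\|>n$, return the separator $R$.
2. Draw $\lambda$ uniformly from $[0,1/n]^d$ and $v$ uniformly from $[0,1]^d$. Give each $i$ an independent Poisson clock of rate $\ell$.
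3. During the time interval $[0,1]$, move according to $\dot\lambda=v$ and $\dot v=R$. When clock $i$ rings:
   - Set $g\leftarrow o_i(\lambda)-z_i$, draw $\xi\sim\mathcal N(0,1)$, and set $\theta\leftarrow\langle g,v\rangle+\sqrt{1-\|g\|^2}\,\xi$.
   - If $0<\theta\le\ell$, then with probability $\theta/\ell$ set $w\leftarrow2\theta$ (a *bounce*).
   - If $\theta>\ell$, set $w\leftarrow\ell$ (a *brake*).
   - If there is neither a bounce nor a brake, set $w\leftarrow0$.
   - Set $v\leftarrow v-wg$, and record the impulse $wg$ for $i$.
4. During this motion, check the speed at times $1/n,2/n,\dots,1$. If $\|v\|>V$, return the separator $\lambda$. If any clock rings more than $2\ell$ times, stop and report failure.
5. Add to each $z_i$ the sum of its impulses in this round, divided by $4\ell^2$.

Adding $n$ independent unit vectors to $v$ would raise its norm to about $\sqrt n$. A bounce avoids this growth because it reflects the pair $(v,\xi)$ and so preserves its length. An exact sampler would bounce at rate $\theta$ however large $\theta$ became. The brake caps this rate, and it removes enough energy to pay for the omitted bounces.

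## A Toy Example

Take two groups, zero losses and $C_j=0$, and arrange the $m$ items in pairs. Each pair has $r$ users from each group, where $r$ is odd, so $n=mr$. A user in the first group may be shown either item of her pair. A user in the second group must be shown both, with exposure $1/2$ each.

Giving each user in the first group a fair coin is exactly fair in expectation. If the coins are tossed independently, the realized assignment has $\mathbb E\,\mathrm{Viol}^2=r/16=n/(16m)$. This is the sampling noise described in the Introduction.

Under any deterministic assignment, the two groups' counts differ by at least $1/2$ on every item, so $\mathrm{Viol}\ge1/4$. The fairness guarantee of Theorem 1 for single options is therefore optimal up to logarithms, regardless of running time.

## Conclusion

Global re-ranking can be solved to the accuracy that indivisibility allows, up to logarithms, in polylogarithmically many passes. The guarantee concerns the users at hand, and generalization to new users remains subject to sampling error. Three questions are left open.

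- **The worst item.** We control the root mean square violation. For a single item this gives $\tilde O(\sqrt{m|S|}/T)$ users. We do not know whether nearly linear time can give a polylogarithmic bound for every item.
- **Many passes.** The upper bound decays as $1/T$ and the lower bound as $1/T^2$.
- **Practice.** We have not optimized the logarithmic factors, analyzed finite precision, or run experiments.

## References

Agarwal, N.; Kakade, S.; Kidambi, R.; Lee, Y. T.; Netrapalli, P.; and Sidford, A. 2020. Leverage score sampling for faster accelerated regression and ERM. In *ALT*.

Alweiss, R.; Liu, Y. P.; and Sawhney, M. 2021. Discrepancy minimization via a self-balancing walk. In *STOC*.

Bierkens, J.; Fearnhead, P.; and Roberts, G. 2019. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics*, 47.

Bouchard-Côté, A.; Vollmer, S. J.; and Doucet, A. 2018. The bouncy particle sampler: A nonreversible rejection-free Markov chain Monte Carlo method. *JASA*, 113.

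Chen, L.; Kyng, R.; Liu, Y. P.; Peng, R.; Probst Gutenberg, M.; and Sachdeva, S. 2022. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*.

Chzhen, E.; Hebiri, M.; and Taturyan, G. 2024. Regression under demographic parity constraints via unlabeled post-processing. arXiv:2407.15453.

Crooks, G. E. 1999. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Physical Review E*, 60.

Dong, S.; Jiang, H.; Lee, Y. T.; Padmanabhan, S.; and Ye, G. 2022. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In *NeurIPS*.

Dubois-Taine, B.; and d'Aspremont, A. 2024. Frank-Wolfe meets Shapley-Folkman: A systematic approach for solving nonconvex separable problems with linear constraints. arXiv preprint.

Li, Y.; Chen, H.; Fu, Z.; Ge, Y.; and Zhang, Y. 2021. User-oriented fairness in recommendation. In *The Web Conference*.

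Lin, T.; Ho, N.; Chen, X.; Cuturi, M.; and Jordan, M. I. 2020. Fixed-support Wasserstein barycenters: Computational hardness and fast algorithm. arXiv:2002.04783.

Lovász, L.; Spencer, J.; and Vesztergombi, K. 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7.

Monmarché, P.; Rousset, M.; and Zitt, P.-A. 2023. Exact targeting of Gibbs distributions using velocity-jump processes. *Stochastics and Partial Differential Equations: Analysis and Computations*, 11.

Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10.

Peters, E. A. J. F.; and de With, G. 2012. Rejection-free Monte Carlo sampling for general potentials. *Physical Review E*, 85.

Seifert, U. 2005. Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Physical Review Letters*, 95.

Starr, R. M. 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37.

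Vaidya, P. M. 1996. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73.

Woodworth, B.; and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*.

Xian, R.; and Zhao, H. 2024. A unified post-processing framework for group fairness in classification. arXiv:2405.04025.

Zhang, Y.; Adler, Y.; Dalirrooyfard, M.; Datta, T.; Volchenko, V.; Dickerson, J. P.; and Nevmyvaka, Y. Model-based debiasing for groupwise item fairness. Manuscript.

## Appendix

We first analyze one round of Algorithm 1 and then prove the theorems.

Fix points $z_i\in\operatorname{conv}Z_i$ with $\|R\|\le n$, and write $g_i(\lambda)=o_i(\lambda)-z_i$. Then $\|g_i(\lambda)\|\le1$. Define

$$h_i(\lambda)=\max_{z\in Z_i}\langle\lambda,z-z_i\rangle,\qquad U(\lambda)=\sum_ih_i(\lambda)-\langle R,\lambda\rangle,\qquad H(\lambda,v)=U(\lambda)+\tfrac12\|v\|^2 .$$

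A vector $\lambda$ is a separator exactly when $U(\lambda)<0$. Also $|U(\lambda)|\le2n\|\lambda\|$.

Let $X_t=(\lambda_t,v_t)$ be the process of Steps 2 and 3, run to time $1$ without stopping. Let $\varphi$ be the standard normal density. At a state $(\lambda,v)$, put

$$e_i=\Big(g_i(\lambda),\sqrt{1-\|g_i(\lambda)\|^2}\Big),\qquad\theta_i=\langle e_i,(v,\xi)\rangle,\qquad G(\lambda,v)=\sum_i\mathbb E_\xi\big[\theta_i\mathbf 1\{\theta_i>\ell\}\big].$$

Each $e_i$ is a unit vector in $\mathbb R^{d+1}$. Let $\Theta_t$ be the sum of the values of $\theta$ at the brakes up to time $t$. Note that $\ell\ge70$ and $\ell\ge100\log(nd)$.

**Lemma 1 (Energy)** *Fix $t\in(0,1]$. With probability at least $1-e^{-\ell}$, either $X_t\notin[-3V,3V]^{2d}$ or*

$$H(X_t)\le H(X_0)+d\log(36V^2n)+\int_0^tG(X_s)\,ds-\Theta_t+\ell+1 .$$

*Proof.* We compare the process with one that runs backward in time.

*The forward process.* Extend each jump to the map $(v,\xi)\mapsto(v',\xi')=(v,\xi)-we_i$. A bounce is the reflection in $e_i^\perp$, and it sends $\theta$ to $-\theta$. A brake is the translation by $-\ell e_i$. Bounces and brakes with index $i$ and mark $\xi$ have intensities

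$$\varphi(\xi)\,\theta_i\mathbf 1\{0<\theta_i\le\ell\}\qquad\text{and}\qquad\varphi(\xi)\,\ell\,\mathbf 1\{\theta_i>\ell\}.$$

Let $Q(X)$ be the total jump rate, which is bounded. A path is specified by $X_0$ and the times, indices, types and marks of its jumps. Its density is the product of the initial density $n^d$, the intensities at its jumps, and $\exp(-\int_0^tQ(X_s)\,ds)$.

*The backward process.* Start at time $t$ from the uniform distribution on $[-3V,3V]^{2d}$, and follow the same flow backward. At the current state $(\lambda,v')$, write $\theta_i'=\langle e_i,(v',\xi')\rangle$. Apply the inverse of a bounce or of a brake, with index $i$ and mark $\xi'$, at intensities

$$\varphi(\xi')\,|\theta_i'|\mathbf 1\{-\ell\le\theta_i'<0\}\qquad\text{and}\qquad\varphi(\xi')/n .$$

Let $\tilde Q(X)$ be the total rate. The path density has the same product form.

*The likelihood ratio.* Fix the times, indices and types of $k$ jumps. The map

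$$(X_0,\xi_1,\dots,\xi_k)\mapsto(X_t,\xi_1',\dots,\xi_k')$$

is a bijection that preserves Lebesgue measure. Indeed, the flow is affine with determinant one, and each jump fixes $\lambda$ and acts on $(v,\xi)$ by an isometry that depends only on $\lambda$.

Let $\Lambda$ be the backward density of a path divided by its forward density. Change variables by the map above, integrate over the times, and sum over $k$, the indices and the types. The backward law has total mass one, so $\mathbb E\Lambda\le1$. By Markov's inequality, $\log\Lambda\le\ell$ with probability at least $1-e^{-\ell}$.

Suppose that $X_t$ lies in the cube. We compute the three contributions to $\log\Lambda$.

First, the two starting densities contribute $-d\log(36V^2n)$.

Second, a bounce contributes

$$\log\frac{\varphi(\xi')}{\varphi(\xi)}=\tfrac12\big(\|v'\|^2-\|v\|^2\big).$$

A brake lowers $\frac12(\|v\|^2+\xi^2)$ by $\theta\ell-\ell^2/2$, so it contributes

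$$\tfrac12\big(\|v'\|^2-\|v\|^2\big)+\theta\ell-\tfrac12\ell^2-\log(n\ell)\ \ge\ \tfrac12\big(\|v'\|^2-\|v\|^2\big)+\theta .$$

Here we used $\theta>\ell\ge\max\{70,\log n\}$. Between jumps, $\frac12\|v\|^2$ has derivative $\langle R,v\rangle$. All jumps together therefore contribute at least

$$\tfrac12\|v_t\|^2-\tfrac12\|v_0\|^2-\int_0^t\langle R,v_s\rangle\,ds+\Theta_t .$$

Third, the waiting times contribute $\int_0^t(Q-\tilde Q)(X_s)\,ds$. Since $\mathbb E_\xi\theta_i=\langle g_i(\lambda),v\rangle$,

$$Q-\tilde Q\ \ge\ \sum_i\mathbb E_\xi\big[\theta_i\mathbf 1\{|\theta_i|\le\ell\}\big]-1\ \ge\ \sum_i\langle g_i(\lambda),v\rangle-G-1 .$$

The function $r\mapsto h_i(\lambda_r)$ is Lipschitz. Moreover, $h_i(\lambda_r)-\langle g_i(\lambda_s),\lambda_r\rangle$ is nonnegative and vanishes at $r=s$. Hence $\frac{d}{ds}h_i(\lambda_s)=\langle g_i(\lambda_s),v_s\rangle$ for almost every $s$, and

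$$\int_0^t\Big\langle\sum_ig_i(\lambda_s)-R,\ v_s\Big\rangle ds=U(\lambda_t)-U(\lambda_0).$$

Adding the three contributions gives

$$\log\Lambda\ge H(X_t)-H(X_0)-d\log(36V^2n)+\Theta_t-\int_0^tG(X_s)\,ds-1 .$$

Together with $\log\Lambda\le\ell$, this proves the lemma. ∎

**Lemma 2 (Brakes)** *With probability at least $1-e^{-\ell}$, every $t\le1$ with $\sup_{s\le t}\|v_s\|\le2V$ satisfies*

$$\int_0^tG(X_s)\,ds\le\Theta_t+6V+1 .$$

*Proof.* Let $\psi(\theta)=\min\{\theta/(3V),1\}\mathbf 1\{\theta>\ell\}$. The process

$$M_t=\exp\Big(-\sum_{\text{brakes up to }t}\psi(\theta)+\ell\int_0^t\sum_i\mathbb E_\xi\big[1-e^{-\psi(\theta_i)}\big]ds\Big)$$

is the exponential martingale of the brake process, and $M_0=1$. By the maximal inequality, $\sup_tM_t\le e^\ell$ with probability at least $1-e^{-\ell}$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, this event gives

$$3V\int_0^t\sum_i\mathbb E_\xi\psi(\theta_i)\,ds\le\frac2\ell\Theta_t+6V .$$

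If $\|v\|\le2V$, then $\theta_i\le2V+|\xi|$, and so $\theta_i\mathbf 1\{\theta_i>\ell\}\le3V\psi(\theta_i)+(|\xi|-V)_+$. Finally, $\mathbb E(|\xi|-V)_+\le e^{-V^2/2}\le1/n$. Sum over $i$ and integrate. ∎

**Proof of Theorem 2.** First let $T=1$. A return in Step 1 is correct, because $\sum_ih_i(R)\le n\|R\|<\|R\|^2$.

Otherwise, call a round *good* if:

- no clock rings more than $2\ell$ times;
- no interval between consecutive multiples of $1/n$ contains more than $2\ell$ rings;
- the conclusion of Lemma 1 holds at all $n$ check times, and the conclusion of Lemma 2 holds.

Each of the $2n$ counts is Poisson with mean $\ell$, and exceeds $2\ell$ with probability at most $e^{-\ell/3}$. Given the past, a round is therefore good with probability at least $1-4ne^{-\ell/3}$. All rounds are good with probability at least $1-16n\ell^3e^{-\ell/3}\ge1-\delta$. Assume that they are.

Suppose that $t$ is the first check time in a round with $\|v_t\|>V$. We have $\|v_0\|\le V$, and $v$ changes by at most $1+4\ell^2\le V$ between checks. Thus $\sup_{s\le t}\|v_s\|\le2V$ and $\|\lambda_t\|\le3V$. Also $H(X_0)\le2\sqrt d+d/2\le3d$. The two lemmas give

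$$H(X_t)\le3d+d\log(36V^2n)+\ell+6V+2\le5d\ell+6V<V^2/2,$$

where we used $\log(6V)\le\ell$, $V^2\ge25d\ell$ and $V\ge30$. Since $\|v_t\|>V$, it follows that $U(\lambda_t)<0$. The returned vector is a separator.

Suppose instead that the round finishes. The weights $w$ recorded for each $i$ sum to at most $J=4\ell^2$. The new $z_i$ is therefore a convex combination of the old $z_i$ and oracle outputs. All the impulses together sum to $R+v_0-v_1$, so the new residual satisfies

$$\|R'\|=\Big\|\Big(1-\frac1J\Big)R+\frac{v_1-v_0}{J}\Big\|\le\Big(1-\frac1J\Big)\|R\|+\frac{2V}J .$$

After $J\ell$ rounds, the residual is at most $ne^{-\ell}+2V\le3V$, as claimed.

For general $T$, run the algorithm on $T$ copies of each set, with target $Tb$, and average over the copies. A separator for this instance is also one for the original.

It remains to bound the work. Generate the rings from one Poisson process with uniformly random indices. Write

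$$v_t=A+tR,\qquad\lambda_t=A'+tA+t^2R/2 .$$

An impulse $wg$ at time $t$ subtracts $wg$ from $A$ and adds $twg$ to $A'$. This takes $O(d_i)$ operations. So does updating $\|A\|^2$ and $\langle A,R\rangle$, which give the speed in constant time. A round therefore costs $O(d+T\ell\sum_id_i)$. The weights of the convex combinations can be computed from the records at the end. ∎

**Proof of Theorem 1.** Work in dimension $d=m|S|+1$, with one loss coordinate and one basis vector $\mathbf e_{s,j}$ for each group and item. Let $N_s^j$ be the number of users in group $s$ who have $j$ as a candidate. We use three kinds of sets.

- For user $i$, take all points with loss coordinate in $[\Phi_i(y),1]$ and exposure $a(y)$ in the coordinates of group $s(i)$, for $y\in\mathcal Y_i$. One best response optimizes any linear function over this set. If the loss coordinate has a nonnegative coefficient, set that coordinate to $1$ and use $\alpha=0$.
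- For each $(s,j)$, take the segment $-[0,\min\{n_sC_j,N_s^j\}]\,\mathbf e_{s,j}$, written as a sum of $N_s^j$ equal segments.
- For each $j$, take the segment $-[0,\min_sN_s^j/n_s]\sum_sn_s\mathbf e_{s,j}$, written as a sum of $\sum_sN_s^j$ equal segments.

There are $n+2N$ sets. Each has diameter at most $\sqrt3$, and their supports have total size $O(|S|N)$. Theorem 2 applies after scaling by $1/2$.

Every point in the sum of the segments has the form $-(n_s\nu_s^j)_{s,j}$ with $\nu\in\mathcal K$. Conversely, let $\mu\in\mathcal K$ come from an assignment. Then $0\le n_s\mu_s^j\le N_s^j$. Splitting $\mu_s^j$ into $\min_{s'}\mu_{s'}^j$ and a remainder shows that $-(n_s\mu_s^j)_{s,j}$ lies in that sum. Hence $(\tau,0)$ lies in the sum of all the convex hulls whenever $n\,\mathrm{OPT}\le\tau\le n$.

Bisect over the multiples of $1/T$ in $[0,n]$, dividing the failure probability among the calls to Theorem 2. The value $\tau=n$ yields a decomposition. We end with a value $\tau$ that yields a decomposition, where either $\tau=0$ or $\tau-1/T$ yields a separator. Thus $\tau\le n\,\mathrm{OPT}+1/T$. The decomposition has error $E=\tilde O(\sqrt d/T)$. Its user components form an assignment with total loss at most $\tau+E$ and $\mathrm{Viol}\le E/\sqrt{m|S|}$.

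For $T=1$ we round bit by bit, following Lovász, Spencer, and Vesztergombi (1986). We use this theorem of Alweiss, Liu, and Sawhney (2021): given $k$ vectors in $\mathbb R^d$ of norm at most $1$, one can find signs whose signed sum has $\ell_\infty$ norm $O(\log(2dk/\delta))$, with probability $1-\delta$, in time linear in the input size.

Each user's point is a combination of $\tilde O(1)$ oracle outputs. Round its weights to multiples of $2^{-K}$ that sum to one, with $K=\tilde O(1)$ large enough that the total error is at most $1$. For $k=K,\dots,1$, do the following.

1. For each user, pair the weights that are odd multiples of $2^{-k}$. There is an even number of them.
2. Apply the signing theorem to the differences of all paired points, scaled by $1/2$, with failure probability $O(\delta/K)$.
3. Move weight $2^{-k}$ within each pair, in the direction given by its sign.

All weights become nonnegative multiples of $2^{-k+1}$, and each coordinate of the sum changes by $\tilde O(2^{-k})$. At the end, each user has one option, and the added Euclidean error is $\tilde O(\sqrt d)$. ∎

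**Proof of Theorem 3.** Using $n$ queries, normalize so that $f_i(0)=0$. For $(x,t)\in\mathbb R^{d+1}$, let $\bar t=\max\{t,\|x\|\}$ and $u=x/\bar t$, with $u=0$ if $\bar t=0$. Define

$$\sigma_i(x,t)=\bar tf_i(u)+2(\bar t-t).$$

Query $f_i$ at $u$ to get a subgradient $g$, and let $c=f_i(u)-\langle g,u\rangle\in[-2,0]$. Set

$$o_i(x,t)=\begin{cases}(g,\ c)&\text{if }t\ge\|x\|,\\ (g+(c+2)u,\ -2)&\text{otherwise.}\end{cases}$$

Then $\langle o_i(x,t),(x,t)\rangle=\sigma_i(x,t)$. For any other point $(x',t')$, the subgradient inequality gives

$$\sigma_i(x',t')\ge\langle g,x'\rangle+(c+2)\bar t'-2t'\ge\langle o_i(x,t),(x',t')\rangle,$$

because $\bar t'$ is at least both $t'$ and $\langle u,x'\rangle$. So $\sigma_i$ is the support function of the closure $Z_i$ of the range of $o_i$, and $o_i$ is an oracle for $Z_i$. This set has diameter at most $8$.

Apply Theorem 2, after scaling, to the target $(0,n\tau)$ with $\tau\in[-1,0]$.

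- A decomposition with error $E$ gives $nF(u)=\sum_i\sigma_i(u,1)\ge n\tau-\sqrt2E$ for all $u\in B$.
- A separator $(x,t)$ gives $\bar tF(u)+2(\bar t-t)<\tau t\le\tau\bar t+(\bar t-t)$. This forces $\bar t>0$ and $F(u)<\tau$.

Choose $T=\tilde O(1+\sqrt d/(n\varepsilon))$ so that $\sqrt2E/n\le\varepsilon/2$. Since $-1\le\min_BF\le F(0)=0$, bisection on $\tau$ to precision $\varepsilon/2$ finds an $\varepsilon$-optimal point. The number of queries is $\tilde O(nT)$. ∎

**Proof of Theorem 4.** We use hidden chains of random directions, as in Nemirovski (1994) and Woodworth and Srebro (2016), with many chains in parallel. Let

$$L=100T,\qquad\tau=4\sqrt{\frac{\log n}d},\qquad p=\Big\lfloor\frac1{5000L^3\tau^2}\Big\rfloor .$$

If $C$ is large enough, then $n$ is large, $p\ge1$ and $p(L+1)\le n$. For $r\in[p]$ and $0\le k\le L$, draw $u_{r,k}$ independently and uniformly from $\{\pm1/\sqrt d\}^d$. Define the *links*

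$$\phi_{r,0}(x)=4L\tau-\langle u_{r,0},x\rangle,\qquad\phi_{r,k}(x)=\langle u_{r,k-1}-u_{r,k},x\rangle-2\tau\quad(k\ge1).$$

Assign each link to an independent uniform index in $[n]$. Let $f_i$ be half the maximum of $0$ and the links assigned to $i$. It is convex and 1-Lipschitz. The oracle breaks ties in a fixed order. With probability at least $0.99$, no index receives more than $\log n$ links.

*The optimum.* Let $x^*=5L\tau\sum_{r,k}u_{r,k}$. Then $\mathbb E\|x^*\|^2\le0.01$. By Hoeffding's inequality, each $\langle u_{r,k},x^*\rangle$ is within $\tau$ of $5L\tau$ except with probability $2n^{-8}$. So with probability at least $0.98$, we have $x^*\in B$ and $F(x^*)=0$.

*An idealized oracle.* Initially, reveal link $0$ of each chain. On a query $(i,x)$, reveal the next link of each chain if its index is $i$, and repeat for as long as this holds. Then answer using only the revealed links.

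Against this oracle, the directions $u_{r,k}$ of unrevealed links remain independent and uniform given the history. By Hoeffding's inequality and a union bound, the following holds with probability at least $0.99$: every query point, and the output, has inner product less than $\tau$ in absolute value with every direction that is unrevealed at that time.

Consider a link that has the queried index and stays unrevealed. It is not next in its chain, so both of its directions are unrevealed. On the event above, it is therefore strictly negative at the query point. Hence the idealized and true oracles give the same answers throughout.

*Progress.* When a link becomes next in its chain, its index is uniform and independent of the past. Until the link is revealed, the answers do not depend on that index. With conditional probability at least $1/2$, revealing it therefore takes at least $\lfloor n/2\rfloor\ge n/3$ further queries. A chain completed within $nT$ queries has at most $3T$ such slow links among its $100T$ links. This has probability at most $0.01$. By Markov's inequality, at least half of the chains are incomplete with probability at least $0.98$.

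For an incomplete chain, the links telescope:

$$\sum_{k=0}^L\phi_{r,k}(\hat x)=2L\tau-\langle u_{r,L},\hat x\rangle\ge L\tau .$$

Thus, with probability at least $0.9$,

$$F(\hat x)-\min_BF\ \ge\ \frac{pL\tau}{4n\log n}\ \ge\ \frac{c\sqrt d}{nT^2\log^{3/2}n}.$$

Averaging over the random instance gives a fixed instance on which this holds with probability at least $1/2$. ∎
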